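# Guarding a Translating Line with a Concealed Defender: Exact Value and a Fractional Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a game in which a defender attached to a translating line segment guards it against an attacker that is faster than the segment and cannot see the defender. The payoff is the probability that the two agents are within distance $r$ when the attacker reaches the segment. We obtain the exact Value and equilibrium mixed strategies for every length $L$ and every direction of translation. The attacker follows a random branch of a tree of feints, which is generated by an explicit recursion. For a stationary segment and small $r/L$, the Value is either $1$ or of order $r/L$. Translation can open a third range of attacker speeds, in which the Value is of order $(r/L)^\delta$ with $0<\delta<1$. We determine this range, express $\delta$ through the growth rate of the recursion, and show that the exponent jumps to $1$ just above the range.

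## I. INTRODUCTION

Target-guarding games go back to Isaacs [1]. They ask whether a defender can stop an attacker before it reaches a protected set. In perimeter-defense games the defender is confined to the boundary of that set [2], [3]. Das and Shishika [4] attached the defender to a translating line segment. Das, Dorothy, Bell and Shishika [5] allowed an arbitrary direction of translation and derived the Value and the barrier. In [5] both players observe the full state, and the defender can outrun the attacker along the line.

Faster attackers have been studied for stationary targets. Kraska and Rzymowski [6] found the longest segment that one freely moving defender with a capture radius can guard. Otte and Groß [7] considered a team on a cylinder and obtained a defensible length that is linear in the team size. Abel et al. [8] bounded the critical speed ratio of a polygon by using pairs of exit points. These works also assume full information.

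A related line of work limits what the players know. Cardaliaguet [9] proved the existence of a value for a class of differential games with asymmetric information. In ambush and patrolling games [10], [11] the defender's position is hidden, but the defender does not react to an approaching attacker. Zhao et al. [12] treated reach-avoid games in which the defenders' observations are delayed.

In this paper we ask how well the attached defender of [5] performs when it is *concealed*: it sees the attacker, but the attacker does not see it. We do not assume that the defender is faster. The attacker must then randomize, and it must keep its landing point uncertain for as long as possible.

An attacker in front of the target can move sideways faster while closing on the line than while holding its distance. It may therefore outrun the defender only by using up that distance. We show that this produces feints at many scales, and a power law that does not occur for a stationary segment.

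Under the assumption that the attacker is faster than the target, our contributions are: (i) an exact formula for the Value, with an explicit equilibrium attack (Theorem 2); and (ii) the order of the Value for small capture radius at every such attacker speed, including a range with a fractional exponent (Theorem 3).

Several tools are borrowed. The preliminary reduction combines Mirsky's partition of a partial order [13] with McShane's extension formula [14]. Identity (16) is modeled on Maxwell's formula for the length of a Steiner tree [15]. Counting the terms of a homogeneous tree recursion by self-similar comparison is in the spirit of Boyd's work on Apollonian packings [16].

## II. PROBLEM FORMULATION

We work in the target frame, where the target is $T=[0,L]\times\{0\}$. The defender moves on $T$ with speed at most $1$. In the inertial frame the target has constant speed $v_T$ and heading $\phi_T$, and the attacker has speed at most $v_A$. Of the two speed assumptions in [5] we keep only the first:

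**A1)** $v_A>v_T$.

Let $\mathbf w=(a,b)=v_T(|\cos\phi_T|,|\sin\phi_T|)$. After reflecting the axes if necessary, the attacker's position $(x,y)$ satisfies

$$\dot x=\alpha,\qquad \dot y=-\beta,\qquad (\alpha,\beta)\in K:=\{\mathbf v:\|\mathbf v-\mathbf w\|\le v_A\}. \tag{1}$$

By (A1), the origin is interior to $K$, so the attacker can move in every direction. Define

$$\kappa=\sqrt{v_A^2-b^2},\qquad u=\kappa+a,\qquad k=b/v_A<1. \tag{2}$$

Here $u$ is the attacker's top speed parallel to the line. With $\mathbf e=(1,0)$, let

$$v_1=\operatorname{dist}(\mathbf e,[\mathbf 0,\mathbf w]),\qquad v_2=\|\mathbf e-\mathbf w\|. \tag{3}$$

We distinguish three ranges:

- *slow*: $v_A\le v_1$;
- *intermediate*: $v_1<v_A\le v_2$;
- *fast*: $v_A>v_2$, which is equivalent to $u>1$.

We have $v_1<v_2$ exactly when $v_T>|\cos\phi_T|$, and then $v_1=|\sin\phi_T|$. The second assumption of [5], $v_A<1-a$, implies that the attacker is slow.

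The attacker starts at a fixed point outside $T$. A *history* $\eta$ is a solution of (1) on an interval $[0,t_\eta]$ that avoids $T$ before time $t_\eta$. An *attack* $\gamma$ is a history that ends at a point $(z_\gamma,0)\in T$. Since the attacker learns nothing about the defender, its pure strategies are the attacks.

Let $s(\eta,\eta')$ be the last time up to which two histories coincide, and put

$$d(\eta,\eta')=t_\eta+t_{\eta'}-2s(\eta,\eta'). \tag{4}$$

This is the path metric on the tree of histories. A pure defender strategy $D$ assigns a position in $[0,L]$ to each history. The speed limit says precisely that $D$ is $1$-Lipschitz with respect to $d$. The initial position is part of the strategy; see Sec. V for a prescribed initial position.

The strategy $D$ *intercepts* $\gamma$ if the terminal miss distance satisfies $|D(\gamma)-z_\gamma|\le r$, where $r>0$. Each player may randomize over finitely many pure strategies. The defender maximizes the probability of interception and the attacker minimizes it. We denote the Value by $V$.

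## III. GAME OF DEGREE

### A. Chains of Attacks

For two attacks, write

$$\gamma\prec\gamma'\iff z_{\gamma'}-z_\gamma>2r+d(\gamma,\gamma'). \tag{5}$$

By the triangle inequality this is a strict partial order. Let $N\le 1+L/(2r)$ be the largest number of attacks in a chain. The *rank* of $\gamma$ is the largest size of a chain ending at $\gamma$. For $1\le j\le N$, define

$$D_j(\eta)=\Pi\Big(\inf_{\operatorname{rank}\gamma=j}\big[z_\gamma+r+d(\eta,\gamma)\big]\Big), \tag{6}$$

where $\Pi$ is the projection onto $[0,L]$.

**Theorem 1 (Reduction).** *Under (A1), $V=1/N$. The uniform distribution on a longest chain and the uniform distribution on $D_1,\dots,D_N$ form an equilibrium. In the slow range, $V=1$.*

*Proof.* A $1$-Lipschitz $D$ cannot intercept two attacks that satisfy (5). A longest chain therefore holds the defender to $1/N$.

Each $D_j$ is $1$-Lipschitz. Attacks $\gamma,\gamma'$ of equal rank are incomparable, so $|z_\gamma-z_{\gamma'}|\le 2r+d(\gamma,\gamma')$. If $\eta$ is an attack of rank $j$, the infimum in (6) thus lies in $[z_\eta-r,z_\eta+r]$, and so does its projection. Hence every attack is intercepted with probability at least $1/N$.

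In the slow range, $\mathbf e$ is not interior to the $v_A$-neighborhood of $[-\mathbf w,\mathbf w]$, a symmetric convex set containing $K$. So there is a linear function $\ell$ with $\ell(\mathbf e)=1$ and $|\ell|\le1$ on $K$. The strategy $\Pi(\ell(x,-y))$ obeys the speed limit and has zero miss distance. ∎

It remains to compute $N$. For the rest of this section, $v_A>v_1$.

### B. The Hamiltonian

For $p=(p_1,p_2)$, write $\sigma=p_1+p_2$ and $\Delta=p_1-p_2$. For $C\in\mathbb R$, define

$$H(p,C;\alpha,\beta)=p_1(1-\alpha)+p_2(1+\alpha)-C\beta .$$

Its minimum over $K$ is $\sigma-a\Delta-bC-v_A\sqrt{\Delta^2+C^2}$. On the cone $Q=\{p:\sigma-a\Delta\ge\kappa|\Delta|\}$, set

$$G(p)=\sqrt{(\sigma-a\Delta)^2-\kappa^2\Delta^2},\qquad F^\pm(p)=\frac{-b(\sigma-a\Delta)\pm v_AG(p)}{\kappa^2}. \tag{7}$$

The minimum of $H$ is concave in $C$, and substitution shows that it vanishes at $C=F^\pm(p)$. Therefore

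$$H(p,C;\cdot)\ge0\ \text{ on }K\qquad\text{if } p\in Q,\ \ F^-(p)\le C\le F^+(p). \tag{8}$$

Write $F=F^+$. For $p$ interior to $Q$, the function $H(p,F(p);\cdot)$ vanishes at the full-speed velocity

$$(\alpha(p),\beta(p))=\mathbf w+v_A\frac{(\Delta,F(p))}{\sqrt{\Delta^2+F(p)^2}}. \tag{9}$$

From (7) we get $\beta(p)=G(p)/\sqrt{\Delta^2+F(p)^2}>0$. By (8), the function $\tilde p\mapsto H(\tilde p,F(\tilde p);\alpha(p),\beta(p))$ has a minimum at $p$. Hence

$$\partial_1F(p)=\frac{1-\alpha(p)}{\beta(p)},\qquad \partial_2F(p)=\frac{1+\alpha(p)}{\beta(p)}. \tag{10}$$

The function $G$ is the geometric mean of two linear forms. So $G$ and $F$ are concave and homogeneous of degree one. This gives the following property at interior points of $Q$ with positive coordinates:

**(M)** $\partial_2F$ and $\partial_2G$ are nondecreasing functions of $p_1/p_2$, while $\partial_1F$ and $\partial_1G$ are nondecreasing functions of $p_2/p_1$.

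**Lemma 1.** *In the intermediate range, $Q$ contains the closed positive quadrant and $G(1,0)+G(0,1)<2k$.*

*Proof.* The first claim follows from $u\le1$. Let $c=|\cos\phi_T|<v_T$ and $s=|\sin\phi_T|=v_1$. We have $s>0$, since otherwise $u>v_T>1$.

The points $P_\pm=\pm\mathbf e+(v_T\mp c)(c,s)$ are at distance $s<v_A$ from $\mathbf w$, so they are interior to $K$. Inequality (8) is therefore strict at $P_+$ for $p=(1,0)$, and at $P_-$ for $p=(0,1)$. This gives $F(1,0)<-c/s$ and $F(0,1)<c/s$. Finally,
$$F(1,0)+F(0,1)=v_A\kappa^{-2}\,[G(1,0)+G(0,1)-2k]. \qquad ∎$$

### C. The Label Tree

Let $\bar S=2u/(u-1)$ in the fast range and $\bar S=\infty$ in the intermediate range. We now assign a numerical *label* to each vertex of the infinite binary tree.

Each vertex has two *flanks* $(A,B)$. A flank is either a number in $[2,\bar S]$ or the symbol $*$, which stands for an end of the target. The root has flanks $(*,*)$. A vertex with flanks $(A,B)$ and label $S$ has a left child with flanks $(A,S)$ and a right child with flanks $(S,B)$. For numerical $A,B$, put

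$$p(A,B)=(A,B),\quad p(*,B)=(1,B-1),\quad p(A,*)=(A-1,1),\quad p(*,*)=(0,0). \tag{11}$$

Let $M$ be the largest numerical flank, with $M=2$ at the root. Away from the root, $\sigma\ge M$ and $|\Delta|\le M-2$. Hence $p(A,B)\in Q$, and it is an interior point if $M<\bar S$. For $M\le S\le\bar S$, define

$$g(S)=G(p(A,S))+G(p(S,B))-G(p(A,B))-2kS. \tag{12}$$

This function is concave and $g(M)=2(1-k)M>0$, so it has at most one zero.

*The label of the vertex is the zero of $g$ if there is one, and $\bar S$ otherwise.*

In particular, $g\ge0$ at the label. Away from the root, $M$ is the label of the parent.

Let $p,p',p''$ be the vectors (11) of a vertex with label $S$ and of its two children. In every case $p'+p''-p=(S,S)$. Consequently,

$$\begin{aligned}F^+(p')+F^+(p'')-F^+(p)&=v_A\kappa^{-2}g(S)\ge0,\\ F^-(p')+F^-(p'')-F^-(p)&=-v_A\kappa^{-2}\,[g(S)+4kS]\le0.\end{aligned} \tag{13}$$

**Lemma 2.** *There is $\lambda>1$ such that every label $S<\bar S$ satisfies $S\ge\lambda M$. In the intermediate range there is also $\Lambda<\infty$ such that every label satisfies $S\le\Lambda M$.*

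*Proof.* For $M\le S\le\min(2M,\bar S)$, the vectors $p(A,S)/M$ and $p(S,B)/M$ lie in the compact set $Q\cap[0,2]^2$. They are within $S/M-1$ of their values at $S=M$. Since $g(M)/M=2(1-k)$, uniform continuity of $G$ gives the first claim.

The vectors $p(A,S)/S$ and $p(S,B)/S$ are within $M/S$ of $(0,1)$ and $(1,0)$, respectively. In the intermediate range, Lemma 1 and $G\ge0$ then give $g(S)<0$ once $S/M$ exceeds a constant. ∎

In the intermediate range, only finitely many labels lie below any given bound. In the fast range, all but finitely many labels equal $\bar S$. We can therefore list the smallest labels, with multiplicity, as

$$S_1\le S_2\le S_3\le\cdots,\qquad\text{and put}\qquad W_n=S_1+\dots+S_n. \tag{14}$$

Any $n$ distinct vertices have label sum at least $W_n$. The sequence depends only on $v_A$, $v_T$ and $\phi_T$.

### D. Feint Trees

A *feint tree* is a finite rooted ordered tree in which every non-leaf vertex, called a *fork*, has two children. Its vertices are placed in the plane, with the leaves on the $x$-axis. Each edge $e$ has a duration $\tau_e\ge0$ and a velocity $(\alpha_e,\beta_e)\in K$, which carry the parent's position to the child's under (1).

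Number the leaves $0,\dots,n$ in tree order, and let $z_i$ be their abscissas. The *width* is $z_n-z_0$. Fork $j$ is the last common ancestor of leaves $j-1$ and $j$. Let $\mathcal L_j$ and $\mathcal R_j$ be the paths from fork $j$ to these two leaves. The *clearance* of fork $j$ is $z_j-z_{j-1}$ minus the total duration of the two paths:

$$c_j=-\sum_{e\in\mathcal L_j}(1+\alpha_e)\tau_e-\sum_{e\in\mathcal R_j}(1-\alpha_e)\tau_e. \tag{15}$$

We identify the tree with the top part of the label tree. Let $\mu_j$ be the label of fork $j$, and put $\mu_0=\mu_{n+1}=*$. A vertex whose leaves are $i,\dots,l$ has flanks $(\mu_i,\mu_{l+1})$. Let $p_e$ be the vector (11) at the child end of $e$.

Suppose numbers $C$ are assigned to the vertices so that $C=0$ at the root and the number at each fork is the sum of those at its children. Call such an assignment a *flow*, and let $C_e$ be its value at the child end of $e$. Then

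$$2(z_n-z_0)-\sum_{j=1}^n\mu_jc_j=\sum_e\tau_e\,H(p_e,C_e;\alpha_e,\beta_e). \tag{16}$$

To check (16), take an edge whose leaves are $i,\dots,l$. On the left side, its duration has a coefficient made of two terms. The first is $\mu_i(1-\alpha_e)$, or $-2\alpha_e$ if $i=0$. The second is $\mu_{l+1}(1+\alpha_e)$, or $2\alpha_e$ if $l=n$. By (11), their sum is $p_{e,1}(1-\alpha_e)+p_{e,2}(1+\alpha_e)$. Finally, $\sum_eC_e\beta_e\tau_e=0$, because $\beta_e\tau_e$ is the drop in height along $e$, the flow is conserved, and the leaves have height zero.

**Lemma 3.** *Every feint tree has a flow with $H(p_e,C_e;\cdot)\ge0$ on $K$ for all $e$. Consequently, $2(z_n-z_0)\ge\sum_j\mu_jc_j$.*

*Proof.* At the root, $F^-=F^+=0$. By (13), every number in the interval $[F^-,F^+]$ of a fork is a sum of numbers from the corresponding intervals of its children. Choose the flow from the root downward, and apply (8) and (16). ∎

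The main step is to attain this bound when the forks carry the smallest labels. Equation (9) prescribes the velocities. The difficulty is to show that the resulting durations are nonnegative.

**Lemma 4.** *If $S_n<\bar S$, there is a feint tree with $n$ forks, all clearances equal to $1$, and width $W_n/2$, in which every edge has $\tau_e>0$ and $\beta_e>0$.*

*Proof.* Take as forks the vertices carrying $S_1,\dots,S_n$. By Lemma 2, each comes after its parent in this list.

*Step 1: construction.* Give each edge $e$ the velocity (9) for $p_e$. Given heights $y_j$ for the forks, let $\tau_e$ be the drop along $e$ divided by $\beta(p_e)$, allowing negative values for now. This determines the abscissas up to translation.

Write $\mathcal L_j=(e_0,e_1,\dots)$ and $\mathcal R_j=(e'_0,e'_1,\dots)$, starting from fork $j$. Let $y(e)$ be the height of the parent end of $e$. By (10) and summation by parts, (15) becomes

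$$E_jy_j=c_j+\sum_{i\ge1}\big[\partial_2F(p_{e_i})-\partial_2F(p_{e_{i-1}})\big]y(e_i)+\sum_{i\ge1}\big[\partial_1F(p_{e'_i})-\partial_1F(p_{e'_{i-1}})\big]y(e'_i), \tag{17}$$

where
$$E_j=-\partial_2F(p_{e_0})-\partial_1F(p_{e'_0})=-v_A\kappa^{-2}g'(\mu_j).$$
Since $g$ is concave and $g(M)>0=g(\mu_j)$, we have $E_j>0$.

Along $\mathcal L_j$ the flanks are $(A,\mu_j),(A_1,\mu_j),(A_2,\mu_j),\dots$, with $\mu_j<A_1<A_2<\cdots$. The ratio $p_1/p_2$ thus starts at a value at most $1$ and increases. The same holds for $p_2/p_1$ along $\mathcal R_j$. By (M), all brackets in (17) are nonnegative.

Working upward from the leaves, (17) therefore determines the heights as linear functions of the prescribed clearances. Positive clearances give positive heights. Moreover, $C=F(p)$ is a flow, by (13) and the fact that $g$ vanishes at each fork's label. The right side of (16) then vanishes, so

$$2(z_n-z_0)=\sum_j\mu_jc_j. \tag{18}$$

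*Step 2: deformation.* We prove by induction on $n$ that all durations are positive when all clearances are $1$. For $n=1$ this follows from the positivity of the height.

For $n>1$, give clearance $\theta\in[0,1]$ to the fork carrying $S_n$, and clearance $1$ to the others. Both children of this new fork are leaves. At $\theta=0$ it has height zero, and (17) reproduces the tree with $n-1$ forks. All edges joining two forks then have positive duration. For $\theta>0$, all leaf edges have positive duration.

If the claim fails, there is consequently a least $\theta\in(0,1]$ at which an edge joining two forks has duration zero. At this $\theta$ we have a genuine feint tree. By (18), twice its width is $(1-\theta)W_{n-1}+\theta W_n$.

*Step 3: rotation.* Let $P$ be the parent and $R$ the child on the zero-duration edge. Three subtrees $X,Y,Z$ leave their common position. Replace the arrangement $P(X,R(Y,Z))$ by $R(P(X,Y),Z)$, or do the mirror operation. The result is a feint tree with the same width, the same clearances, and the same durations and velocities on its leaf edges.

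Let $\tilde\mu_j$ and $\tilde p_e$ be the labels and vectors of the rotated tree. Its labels belong to distinct vertices of the label tree, so
$$\sum_j\tilde\mu_jc_j\ge(1-\theta)W_{n-1}+\theta W_n .$$
Thus equality holds in Lemma 3 for the rotated tree. With the flow $\tilde C$ of that lemma, $H(\tilde p_e,\tilde C_e;\cdot)$ must vanish at the velocity of each leaf edge $e$.

The function $H(p_e,F(p_e);\cdot)$ vanishes at the same point. Both are nonzero affine functions that are nonnegative on the disk $K$. A disk has only one tangent at each boundary point, so the two functions are proportional. Hence $\tilde p_e$ is a positive multiple of $p_e$ on every leaf edge.

Leaf $0$ has vector $(1,\mu_1-1)$, which gives $\tilde\mu_1=\mu_1$. For $0<i<n$, leaf $i$ has vector $(\mu_i,\mu_{i+1})$. It follows successively that $\tilde\mu_j=\mu_j$ for all $j$. But $\mu_P<\mu_R$ by Lemma 2, whereas $\tilde\mu_R\le\tilde\mu_P$ because $R$ is now the parent. This contradiction completes the induction, and (18) gives the width. ∎

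**Theorem 2 (Value).** *Assume (A1) and $v_A>v_1$. Then*

$$V=\frac1N,\qquad N=\min\{n\ge1:\ r\,(S_1+\dots+S_n)\ge L\}. \tag{19}$$

*Proof.* By Theorem 1, it suffices to show, for $n\geq1$, that a chain of $n+1$ attacks exists if and only if $rW_n<L$.

Let $\gamma_0\prec\dots\prec\gamma_n$, and put $s_j=s(\gamma_{j-1},\gamma_j)$. Split the list at an index $j$ for which $s_j$ is least. All attacks in the list coincide up to time $s_j$, and we place a fork at their common position at that time. Repeat in each sublist, and place the leaves at the landing points.

Give each edge its elapsed time and the average velocity over that time, which lies in $K$ by convexity. For zero duration, take any velocity in $K$. This is a feint tree with
$$c_j=z_j-z_{j-1}-d(\gamma_{j-1},\gamma_j)>2r.$$
Lemma 3 gives $L\ge z_n-z_0>rW_n$. This argument covers attacks from either side of the target.

Conversely, suppose $r'=L/W_n>r$. If $S_n<\bar S$, scale the tree of Lemma 4 by $2r'$ and put its first leaf at the origin. Its leaves lie in $T$, and the rest of it lies in $y>0$. By (A1), the attacker can travel to the root without touching $T$. Continuing along the $n+1$ branches gives a chain, since each clearance is $2r'>2r$.

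In the remaining case the attacker is fast, and exactly $n_0<n$ labels are smaller than $\bar S$. Build $\gamma_0,\dots,\gamma_{n_0}$ in the same way from the tree with $n_0$ forks. If $n_0=0$, take one attack that ends with a straight descent to the origin.

For $1\le i\le n-n_0$, obtain $\gamma_{n_0+i}$ from $\gamma_{n_0}$ by inserting a run of length $ir'\bar S$ at velocity $(u,0)$, a short time $\varepsilon$ before landing. Consecutive landing points are $r'\bar S$ apart, and the last one is $L$. The corresponding distances (4) are at most $r'\bar S/u+2\varepsilon$. Since $\bar S(1-1/u)=2$, we obtain a chain when $\varepsilon<r'-r$. ∎

Taking $n=N-1$ in this construction gives the attacker's equilibrium strategy explicitly.

## IV. SMALL CAPTURE RADIUS

In this section, $X\asymp Y$ means that $X/Y$ lies between two positive constants that depend only on $v_A$, $v_T$ and $\phi_T$.

### A. Growth of the Labels

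Suppose the attacker is in the intermediate range. By Lemma 1, the rule (12) defines a label $m(A,B)$ for any numerical flanks $A,B\ge0$ that are not both zero. It is the solution $S>\max(A,B)$ of

$$G(A,S)+G(S,B)-G(A,B)=2kS. \tag{20}$$

The function $m$ is homogeneous of degree one. It is also nondecreasing in each argument. Indeed, let $A'\ge A$ and $S=m(A,B)$. If $S<A'$, then clearly $m(A',B)>S$. Otherwise, (M) and continuity give
$$G(A',S)-G(A,S)\ge G(A',B)-G(A,B).$$
The function (12) for $(A',B)$ is then nonnegative at $S$, so $m(A',B)\ge S$. The second argument is treated in the same way.

It follows that $\lambda_-\le m(A,B)/\max(A,B)\le\lambda_+$, where

$$\lambda_-=\min\{m(1,0),m(0,1)\}>1,\qquad\lambda_+=m(1,1). \tag{21}$$

**Lemma 5.** *In the intermediate range there is $q$ with $\lambda_-^{\,q}\le2\le\lambda_+^{\,q}$ such that $S_j\asymp j^{1/q}$.*

*Proof.* Consider the tree grown from flanks $(A,B)$. Call a vertex an *exit at level $t$* if its label exceeds $t$ and all its proper ancestors have labels at most $t$. Let $\nu_{A,B}(t)$ be the number of exits, which is one more than the number of labels at most $t$. It is nonincreasing in numerical $A,B$, and it is unchanged when such $A,B$ and $t$ are scaled together. Put $\nu=\nu_{1,1}$.

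For $t\ge1$, an exit of the $(1,1)$ tree has its largest flank in $(t/\lambda_+,t]$ and its label at most $\lambda_+t$. Its children have labels above $\lambda_-t$. Therefore

$$\nu(\lambda_-t)\le2\nu(t)\le\nu(\lambda_+t). \tag{22}$$

Adjust the constants of Lemma 2 so that $\lambda\le\lambda_-$ and $\Lambda\ge\lambda_+$. By the first inequality in (22), multiplying $t$ by a constant changes $\nu(t)$ by a bounded factor. By the second, $\sum_{i\ge0:\,\lambda^i\le t}\nu(t/\lambda^i)=O(\nu(t))$.

Now take any vertex of the $(1,1)$ tree, or any non-root vertex of the label tree. Let its flanks be $(A,B)$, with largest numerical flank $M$. We claim that, uniformly,

$$\nu_{A,B}(t)\asymp\nu(t/M)\qquad(t\ge M). \tag{23}$$

Assume $A=M=:M_0$; the other case is the mirror image. Let $M_1,M_2,\dots$ be the labels of the vertex and of its successive right children, so that $\lambda\le M_{i+1}/M_i\le\Lambda$. The left children along this path have flanks $(M_i,M_{i+1})$. Hence

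$$\nu_{A,B}(t)=1+\sum_{i:\,M_{i+1}\le t}\nu_{M_i,M_{i+1}}(t)\le1+\sum_{i:\,\lambda^i\le t/M}\nu\Big(\frac{t}{\lambda^iM}\Big)=O(\nu(t/M)).$$

Also, $\nu_{A,B}(t)\ge\nu_{M_0,M_1}(t)\ge\nu(t/(\Lambda M))$. This proves (23).

For $s,t\ge1$, each exit at level $st$ equals or descends from exactly one exit at level $s$. Applying (23) to the latter gives $\nu(st)\asymp\nu(s)\nu(t)$.

So $f(x)=\log\nu(e^x)$ is nondecreasing and additive up to a bounded error on $x\ge0$. By the usual telescoping argument, $\lim_{i}2^{-i}f(2^ix)$ exists, differs from $f$ by a bounded amount, and is additive. Being monotone, it equals $qx$ for some $q$. Thus $\nu(t)\asymp t^q$, and iterating (22) gives $\lambda_-^{\,q}\le2\le\lambda_+^{\,q}$.

Finally, apply (23) to the two children of the root of the label tree. For $t\ge S_1$, the number of labels at most $t$ is $\asymp t^q$, which gives $S_j\asymp j^{1/q}$. ∎

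### B. Order of the Value

**Theorem 3 (Three Ranges).** *Fix $v_A>v_T$ and $\phi_T$, and let $0<r\le L$.*

1. *If $v_A\le v_1$, then $V=1$.*
2. *If $v_1<v_A\le v_2$, then*
$$V\asymp\Big(\frac rL\Big)^{\delta},\qquad \frac1\delta=1+\lim_{j\to\infty}\frac{\log S_j}{\log j},$$
*and*
$$0<\frac{\log2}{\log(2\lambda_+)}\le\delta\le\frac{\log2}{\log(2\lambda_-)}<1. \tag{24}$$
3. *If $v_A>v_2$, then $\dfrac1V=\dfrac{u-1}{2u}\,\dfrac Lr+O(1)$.*

*Proof.* Part 1 is contained in Theorem 1. In part 2, Lemma 5 gives $W_n\asymp n^{1+1/q}$. Then (19) gives $N\asymp(L/r)^\delta$ with $1/\delta=1+1/q$, and the bounds on $q$ give (24). In part 3, $W_n=n\bar S+O(1)$, and (19) applies again. ∎

Part 2 includes $v_A=v_2$. Whenever the intermediate range is nonempty under (A1), the exponent is therefore strictly below $1$ at $v_2$ and equal to $1$ at every larger speed.

## V. GAME OF KIND

By Theorems 1 and 2, interception is certain if and only if $v_A\le v_1$, or $v_A>v_1$ and $L\le rS_1$.

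The result extends to $n$ identical concealed defenders. Each intercepts at most one attack of a chain, and the team can play a uniformly random subset of the strategies (6). The Value is therefore $\min(1,n/N)$. For $v_A>v_1$, the smallest radius with which the team can guarantee interception is

$$r_n=\frac{L}{S_1+\dots+S_n}.$$

In the intermediate range, $r_n\asymp Ln^{-1/\delta}$. A guarantee must hold against every attack, so this formula also applies to visible defenders.

All of these results remain valid for prescribed, publicly known initial defender positions, provided the attacker needs time at least $L$ to reach $T$. A defender runs toward the moving point $D_j(\eta)$, meets it within time $L$, and follows it afterward.

## VI. EXAMPLES

Consider broadside motion, $\phi_T=\pi/2$, with $0<v_T<1$. The intermediate range is $1<v_A\le\sqrt{1+v_T^2}$. With $h=\sqrt{1-\kappa^2}$, equation (20) gives
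$$\lambda_-=\frac{1-kh}{k(k-h)}.$$
As $v_A\downarrow1$, both $k$ and $h$ tend to $v_T$. Hence $\lambda_-\to\infty$, and $\delta\to0$ by (24).

Now take $v_T=3/4$ and $v_A=5/4=v_2$. Then $k=3/5$ and $G(p)=2\sqrt{p_1p_2}$. The table gives rounded values. The Value is $1/n$ when $W_{n-1}<L/r\le W_n$.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $S_n$ | 10 | 37.14 | 37.14 | 118.7 | 118.7 | 167.6 | 167.6 |
| $W_n$ | 10 | 47.14 | 84.28 | 203.0 | 321.8 | 489.4 | 657.0 |

For instance, let $L=W_2$ and let $r$ be slightly below $1$, so that $V=1/3$. The attacker first travels to $(26.66,12.29)$. With probability $1/3$ it heads for $(47.14,0)$. Otherwise it continues to $(11.36,3.11)$, where it chooses evenly between $(0,0)$ and $(14.09,0)$.

For these speeds we can improve (24). The function $m$ is symmetric, and
$$m(1,\xi)=\tfrac{25}{36}\Big(1+\sqrt\xi+\sqrt{1-\tfrac25\sqrt\xi+\xi}\Big)^2 .$$
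Let $\xi$ be the ratio of the smaller flank of a vertex to the larger. Its children have ratios $1/m(1,\xi)$ and $\xi/m(1,\xi)=1/m(1/\xi,1)$, which are monotone in $\xi$.

Below the top of the $(1,1)$ tree we have $\xi\le9/25$. The children's ratios then lie in $[0.2036,0.36]$ and $[0,0.0734]$. So their labels exceed the parent's by factors in $[4.21,4.91]$ and $[2.77,3.53]$, respectively.

Since $\nu(t)\asymp t^q$, the sum of $S^{-s}$ over the labels of this tree converges for $s>q$ and diverges for $s<q$. The inequalities
$$4.91^{-0.48}+3.53^{-0.48}>1>4.21^{-0.58}+2.77^{-0.58}$$
therefore give $0.48\le q\le0.58$, and hence
$$0.32<\delta<0.37 .$$

For comparison, consider the symmetric Cantor-type attack that uses only the velocities $(\pm v_A,b)$. With clearances $2r$, doubling its number of leaves changes its width from $W$ to $10(W+r)$. Its exponent is $\log2/\log10\approx0.301$, so this natural attack is suboptimal even in the exponent.

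## VII. CONCLUSIONS

We solved the translating-line game with a concealed defender, for every attacker that is faster than the target. Outside the slow range, the Value is determined by the smallest labels of an explicit recursion, and the same labels give the attacker's equilibrium headings. In the intermediate range, the interception probability decays as a fractional power of the capture radius.

We characterized and bounded this power but did not find a closed form for it. The defender's strategy (6) is also given only by a variational formula. Future work could seek a simple feedback version of that strategy, and could determine whether $V\,(L/r)^\delta$ has a limit as $r\to0$.

## REFERENCES

[1] R. Isaacs, *Differential Games*. Wiley, 1965.

[2] D. Shishika and V. Kumar, "A review of multi agent perimeter defense games," in *Proc. GameSec*, 2020.

[3] A. Von Moll, M. Pachter, D. Shishika, and Z. Fuchs, "Guarding a circular target by patrolling its perimeter," in *Proc. IEEE Conf. Decision and Control*, 2020.

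[4] G. Das and D. Shishika, "Guarding a translating line with an attached defender," in *Proc. American Control Conf.*, 2022.

[5] G. Das, M. Dorothy, Z. I. Bell, and D. Shishika, "Guarding a non-maneuverable translating line with an attached defender," arXiv:2209.09318, 2022.

[6] B. Kraska and W. Rzymowski, "Guarding a line segment," *J. Convex Anal.*, vol. 18, pp. 645–671, 2011.

[7] M. Otte and R. Groß, "Multi-defender single-attacker perimeter defense game on a cylinder: Special case in which the attacker starts at the boundary," arXiv:2602.11977, 2026.

[8] Z. Abel, H. Akitaya, E. D. Demaine, M. L. Demaine, A. Hesterberg, J. S. Ku, and J. Lynch, "Escaping a polygon," arXiv:2007.08965, 2020.

[9] P. Cardaliaguet, "Differential games with asymmetric information," *SIAM J. Control Optim.*, vol. 46, pp. 816–838, 2007.

[10] W. H. Ruckle, *Geometric Games and Their Applications*. Pitman, 1983.

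[11] K. Papadaki, S. Alpern, T. Lidbetter, and A. Morton, "Patrolling a border," *Oper. Res.*, vol. 64, 2016.

[12] Z. Zhao, R. Yan, J. He, and X. Duan, "Multiplayer reach-avoid differential games with defender-side information delay," arXiv:2606.24542, 2026.

[13] L. Mirsky, "A dual of Dilworth's decomposition theorem," *Amer. Math. Monthly*, vol. 78, pp. 876–877, 1971.

[14] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, pp. 837–842, 1934.

[15] E. N. Gilbert and H. O. Pollak, "Steiner minimal trees," *SIAM J. Appl. Math.*, vol. 16, pp. 1–29, 1968.

[16] D. W. Boyd, "The sequence of radii of the Apollonian packing," *Math. Comp.*, vol. 39, pp. 249–254, 1982.
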